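# P-PROPERTIES OF STIFFNESS MATRICES AND RIGIDITY OF CONTACT PATTERNS IN DISCRETE FRICTIONLESS CONTACT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Abstract. *We study discrete frictionless contact problems whose stiffness matrix need not be symmetric and whose constraint rows range over a prescribed finite family of subspaces, the contact pattern. A stiffness matrix is well posed for the pattern if, whenever the constraints are consistent, the displacement exists and is Lipschitz in the load, uniformly in the normals and gaps. We classify the resulting matrix classes, which include the P-matrices, the Cartesian P-matrices and the positive definite matrices. Two patterns give the same class exactly when they have the same rigid components, and the rigid components also decide all inclusions between classes. For planar node-to-node contact with arbitrary normals, well-posedness forces positive definiteness exactly when the contact graph, with the foundation as a vertex, has a spanning Laman subgraph. For well-posed matrices, we obtain convergence of a semismooth Newton method under strict feasibility, and we solve feasible rational problems in polynomial time when the rigidity deficiency of the pattern is bounded.*

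Keywords: Complementarity problem, Frictionless contact, P-property, Combinatorial rigidity, Semismooth Newton method

## 1. Introduction

The discrete frictionless contact problem asks for a displacement $u\in\mathbb R^n$ and contact forces $x\in\mathbb R^m$ such that

$$Ku+T^Tx=f,\qquad x\ge 0,\qquad y=h-Tu\ge 0,\qquad \langle x,y\rangle=0. \tag{1}$$

Here $K$ is the stiffness matrix, $T$ the constraint matrix, $f$ the load and $h$ the gap. We call (1) *feasible* if $Tu\le h$ is consistent, and *strictly feasible* if $Tu<h$ is. For nonsingular $K$, it is the complementarity problem for

$$F(x)=Mx+h-TK^{-1}f,\qquad M=TK^{-1}T^T. \tag{2}$$

Li and Wang [1] solve this problem by a semismooth Newton method based on

$$\phi(a,b)=a+b-\sqrt{a^2+b^2+(\tau_1-2)ab}+\tau_2a_+b_+,\qquad \Psi(x)=\frac12\sum_i\phi(x_i,F_i(x))^2, \tag{3}$$

where $\tau_1\in(0,4)$ and $\tau_2>0$. They assume that $K$ is a P-matrix and infer that $M$ is a $P_0$-matrix. The inference is valid for symmetric $K$, but not in general. For example,

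$$K=\begin{pmatrix}1&-3\\0&1\end{pmatrix},\qquad T=(1,\,-1),\qquad f=0,\qquad h=-1$$

give $F(x)=-x-1$, so there is no solution.

Positive definiteness of $K$ repairs the argument, but it may ask too much. One often knows which nodes can touch, while the normals and gaps vary with the geometry. This suggests our question. *If only the pattern of possible contacts is known, which property of $K$ is needed, and when is it weaker than positive definiteness?*

The answer is known in special cases. For bounds on single coordinates it is the P-property [2]. For product sets the corresponding notion is the Cartesian P-property [3, Section 3.5], [4]. For one fixed polyhedron, Robinson [5] characterized unique solvability by coherent orientation. Recent work in contact mechanics [6, 7] also uses criteria weaker than positive definiteness for a given complementarity matrix. These results treat one constraint set or one product structure at a time. To our knowledge, the classes belonging to overlapping contacts have not been compared or classified.

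We classify them for all patterns given by subspaces. The invariant comes from a rank formula of Lovász [8], which was applied to planar rigidity in [9] and studied algorithmically in [10]. Our main result, Theorem 3.1, has two directions:

- A matrix that is well posed for a pattern remains well posed, with the same constant, for all constraints lying in the rigid components of the pattern.
- For any other constraint row $w^T$, some well-posed matrix has $w^TK^{-1}w<0$.

In particular, we determine exactly when positive definiteness is necessary, and for which $T$ the inference in [1] holds.

Rigidity also bounds the cost of solving (1). Current interior-point bounds for sufficient complementarity problems are polynomial in the handicap or the optimally rescaled handicap [11, 12], both of which can be exponential in the input size. Theorem 4.2 gives a polynomial bound, free of the handicap, for well-posed matrices on patterns of bounded deficiency. Such a pattern can have arbitrarily many rigid components and no product structure.

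## 2. Preliminaries

This section fixes the notation and recalls the rank formula. Norms are Euclidean. A square matrix is called positive (semi)definite if its symmetric part is.

We use the sign criteria of Fiedler and Pták [13, Sections 3.3 and 3.4]. A matrix $M$ is a P-matrix if and only if every $z\ne0$ has an index with $z_i(Mz)_i>0$. It is a $P_0$-matrix if and only if every $z\neq0$ has an index with $z_i\ne0$ and $z_i(Mz)_i\ge0$.

**Definition 2.1.** *A pattern is a finite nonempty family $\mathcal W=(W_e)_{e\in E}$ of nonzero subspaces of $\mathbb R^n$. The indices $e$ are called contacts. A matrix $T$ follows $\mathcal W$ if each of its rows lies in some $W_e$. Put*

$$N_{\mathcal W}(u)=\Big\{\sum_{e\in E}w_e \;\Big|\; w_e\in W_e,\ \langle w_e,u\rangle\le0\Big\},\qquad c_{\mathcal W}(K)=\inf_{\|u\|=1}\operatorname{dist}\big(Ku,N_{\mathcal W}(u)\big).$$

(a) *$P(\mathcal W)$ is the set of matrices $K$ with $c_{\mathcal W}(K)>0$.*

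(b) *$P_0(\mathcal W)$ is the set of nonsingular $K$ such that $TK^{-1}T^T$ is a $P_0$-matrix for every $T$ following $\mathcal W$.*

Proposition 3.1 will show that $P(\mathcal W)$ is exactly the class of well-posed matrices. The set $N_{\mathcal W}(u)$ is a convex cone, and $N_{\mathcal W}(su)=sN_{\mathcal W}(u)$ for $s\ne0$. Moreover,

$$|c_{\mathcal W}(K)-c_{\mathcal W}(K')|\le\|K-K'\|,\qquad \operatorname{dist}(Ku,N_{\mathcal W}(u))\ge\langle Ku,u\rangle\quad(\|u\|=1). \tag{4}$$

If $\mathbb R^n$ is the orthogonal direct sum of the $W_e$, then $N_{\mathcal W}$ has a closed graph. By compactness, $K\in P(\mathcal W)$ then means that every $u\ne0$ has a block with $\langle u_e,(Ku)_e\rangle>0$. This is the Cartesian P-property, and for the coordinate axes it is the P-property. For the pattern with the single member $\mathbb R^n$, the cone is a half-space and

$$c_{(\mathbb R^n)}(K)=\max\Big\{0,\ \lambda_{\min}\Big(\frac{K+K^T}{2}\Big)\Big\}. \tag{5}$$

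**Definition 2.2.** *For nonempty $I\subseteq E$, let $W_I=\sum_{e\in I}W_e$ and*

$$\rho(I)=\min\sum_j(\dim W_{I_j}-1), \tag{6}$$

*where the minimum is over all partitions of $I$ into nonempty sets $I_j$. The set $I$ is rigid if $\rho(I)=\dim W_I-1$. The rigid components are the maximal subspaces among the $W_I$ with $I$ rigid. They form a pattern $\widehat{\mathcal W}$. The deficiency of $\mathcal W$ is*

$$\operatorname{def}\mathcal W=\dim W_E-\rho(E)\ge1.$$

Singletons are rigid, so every $W_e$ lies in a rigid component. Write

$$L_I(u)=\sum_{e\in I}(W_e\cap u^\perp).$$

If $u$ is orthogonal to no $W_e$, then $\dim L_I(u)\le\rho(I)$, because $L_I(u)\subseteq\sum_j(W_{I_j}\cap u^\perp)$ for every partition.

**Theorem 2.1** (Lovász [8]; see [10, Sections 5–7] for a full proof). *For all $u$ outside a proper algebraic subset of $\mathbb R^n$, we have $\dim L_I(u)=\rho(I)$.*

We call $u$ *generic* if it is orthogonal to no $W_e$ and this equality holds for all nonempty $I$. The generic vectors contain an open dense set. For generic $u$, a set $I$ is rigid exactly when $L_I(u)=W_I\cap u^\perp$.

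The following facts are essentially those of [10, Section 3]. We include short proofs.

**Lemma 2.1.** (a) *Every part of a minimizing partition in (6) is rigid.*

(b) *If $I,J$ are rigid and $W_I\cap W_J\ne\{0\}$, then $I\cup J$ is rigid. Hence distinct rigid components meet only in $0$, and for each component $U$ the set $I_U=\{e\mid W_e\subseteq U\}$ is rigid and spans $U$.*

(c) *Nonzero subspaces $U_1,\dots,U_r$ are the rigid components of some pattern if and only if*

$$\sum_{j\in J}(\dim U_j-1)\le\dim\sum_{j\in J}U_j-2\qquad\text{whenever } |J|\ge2. \tag{7}$$

**Proof:** (a) A nonrigid part could be subdivided so as to lower the sum.

(b) Choose a generic $u$ and $z\in W_I\cap W_J$ with $\langle z,u\rangle=1$. If $a\in W_I$, $b\in W_J$ and $a+b\perp u$, then

$$a+b=(a-\langle a,u\rangle z)+(b-\langle b,u\rangle z)\in L_I(u)+L_J(u).$$

So $I\cup J$ is rigid. The other assertions follow from maximality and by adding singletons one at a time.

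(c) Let the $U_j$ be the components of $\mathcal W$, and suppose that a set $J$ with $|J|\ge2$ is rigid in $\widehat{\mathcal W}$. Put $I=\bigcup_{j\in J}I_{U_j}$. For $u$ generic for both patterns, $L_I(u)=\sum_{j\in J}(U_j\cap u^\perp)=W_I\cap u^\perp$. So $I$ is rigid, contrary to maximality. Thus only singletons are rigid in $\widehat{\mathcal W}$, and (a) gives (7). Conversely, (7) implies that only singletons are rigid in the pattern $(U_j)$ and that its members meet pairwise in $0$. ∎

## 3. Properties of the Matrix Classes

We first relate the two classes to problem (1), and then classify them.

**Proposition 3.1.** (a) *Let $c>0$. Then $c_{\mathcal W}(K)\ge c$ if and only if, for every $T$ following $\mathcal W$ and every $h$, any solutions of (1) for loads $f^1,f^2$ satisfy*

$$c\,\|u^1-u^2\|\le\|f^1-f^2\|. \tag{8}$$

*It suffices to test $h=0$ and matrices $T$ with one row per contact.*

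(b) *If $K\in P(\mathcal W)$, then every feasible problem (1) with $T$ following $\mathcal W$ has a solution, and its displacement is unique. Moreover, $K\in P_0(\mathcal W)$.*

(c) *If $K$ is nonsingular and $K\notin P_0(\mathcal W)$, then some strictly feasible problem (1), with $T$ following $\mathcal W$ and at most one row per contact, has no solution.*

**Proof:** (a) Let $t_i^T$ be the rows of $T$, and put $\Delta=u^1-u^2$. Complementarity gives

$$\langle(x_i^2-x_i^1)t_i,\Delta\rangle=(x_i^2-x_i^1)(y_i^2-y_i^1)\le0.$$

Therefore

$$K\Delta-(f^1-f^2)=\sum_i(x_i^2-x_i^1)t_i\in N_{\mathcal W}(\Delta), \tag{9}$$

and $c_{\mathcal W}(K)\ge c$ implies (8).

Conversely, let $g=\sum w_e\in N_{\mathcal W}(u)$. Take the $w_e^T$ as the rows of $T$, and $h=0$. Then $(u,0)$ solves (1) for the load $Ku$, and $(0,\mathbf 1)$ solves it for the load $g$. So (8) gives $\|Ku-g\|\ge c\|u\|$.

(b) Put $c=c_{\mathcal W}(K)$. Let $\Pi$ be the projection onto $\{u\mid Tu\le h\}$, and consider the normal map $G(z)=K\Pi(z)+z-\Pi(z)$. The point $\Pi(z)$ is a displacement for the load $G(z)$. Since $z=G(z)+(I_n-K)\Pi(z)$, inequality (8) yields

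$$\|z-z'\|\le\big(1+\|I_n-K\|/c\big)\,\|G(z)-G(z')\|.$$

Thus the continuous map $G$ is injective and has closed range. Its range is open by invariance of domain, so $G$ is onto. This proves existence, and (8) gives uniqueness.

The matrix $K$ is nonsingular because $0\in N_{\mathcal W}(u)$. If $z_i(Mz)_i\le0$ for all $i$, then $u=K^{-1}T^Tz$ satisfies $Ku=\sum z_it_i\in N_{\mathcal W}(u)$, so $u=0$. Hence

$$z_i(Mz)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad T^Tz=0\ \text{ and }\ Mz=0. \tag{10}$$

In particular, $M$ is a $P_0$-matrix.

(c) For some $T$ following $\mathcal W$, the matrix $M^T$ is not a $P_0$-matrix. Choose $z\ne0$ with $z_i(M^Tz)_i<0$ on its support, and put $v=K^{-T}T^Tz$. Assign each row to a contact whose subspace contains it, and add up the vectors $z_it_i$, $z_i\neq 0$, assigned to the same contact. These sums are the rows of a matrix $\tilde T$ with $\tilde Tv<0$ and $\tilde T^T\mathbf 1=K^Tv$.

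Take $f=0$ and $h=-\mathbf 1$. A large multiple of $v$ is strictly feasible. A solution would give

$$0>\mathbf 1^T\tilde Tu=v^TKu=-(\tilde Tv)^Tx\ge0,$$

which is impossible. ∎

**Lemma 3.1.** *Let $g\in N_{\mathcal W}(u)$. There are a representation $g=\sum_{e\in J}w_e$ with $w_e\in W_e$, and an open set $O$ whose closure contains $u$, such that $\langle w_e,u'\rangle<0$ for all $e\in J$ and $u'\in O$.*

**Proof:** By Carathéodory's theorem for cones, we can choose the $w_e$, $e\in J$, linearly independent and with $\langle w_e,u\rangle\le0$. For $g=0$, take $J=\emptyset$. Choose $v$ with $\langle w_e,v\rangle=-1$ for all $e\in J$. The open set defined by the strict inequalities contains $u+sv$ for every $s>0$. ∎

For a spanning pattern, the two classes differ only by boundary points.

**Proposition 3.2.** *Let $W_E=\mathbb R^n$, and let $B$ be a nonsingular $n\times n$ matrix following $\mathcal W$. If $K\in P_0(\mathcal W)$, then $K+\varepsilon B^TB\in P(\mathcal W)$ for every $\varepsilon>0$.*

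**Proof:** From $\det(BK^{-1}B^T)\ge0$ we get $\det K>0$. Let $T$ follow $\mathcal W$, and let $R$ consist of the rows of $\sqrt\varepsilon B$ and of $T$. Put $H=R^TR$ and $\delta=\varepsilon\lambda_{\min}(B^TB)$, so that $\lambda_{\min}(H)\ge\delta>0$.

All principal minors of $RK^{-1}R^T$ are nonnegative. Keeping those of order $n$ and using the Cauchy–Binet formula, we obtain

$$\det(K+H)=\det K\,\det(I+RK^{-1}R^T)\ge\sum_{|\alpha|=n}(\det R_\alpha)^2=\det H.$$

Thus $I_n+H^{-1/2}KH^{-1/2}$ has determinant at least $1$ and norm at most $1+\|K\|/\delta$. This bounds its least singular value from below, and so

$$\|(K+\varepsilon B^TB+T^TT)u'\|\ge\gamma\|u'\|\quad\text{for all } u',\qquad \gamma=\delta\,(1+\|K\|/\delta)^{1-n}.$$

The constant $\gamma$ does not depend on $T$.

Now let $g\in N_{\mathcal W}(u)$, and apply Lemma 3.1. For $u'\in O$, take $T$ with rows $w_e^T/\sqrt{-\langle w_e,u'\rangle}$. Then $T^TTu'=-g$. Letting $u'\to u$ gives $\|(K+\varepsilon B^TB)u-g\|\ge\gamma\|u\|$. ∎

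The next proposition constructs the matrices that separate the classes. The vector $v(u)$ in its proof is the analogue of a parallel redrawing of a framework [14].

**Proposition 3.3.** *Let $w$ be a unit vector lying in no rigid component of $\mathcal W$. There is a unit vector $z\perp w$ such that*

$$K_0=I_n-zz^T+wz^T-zw^T$$

*and $K_0^T$ belong to $P(\mathcal W)$. For small $\varepsilon>0$, the matrix $K=K_0-\varepsilon zz^T$ belongs to $P(\mathcal W)$ and satisfies $w^TK^{-1}w<0$.*

**Proof:** We first choose $z$. Let $\pi$ be the orthogonal projection onto $w^\perp$. The subspaces $\pi W_e$ are nonzero and form a pattern in $w^\perp$. Let $\bar\rho$ be its function (6). For every nonempty $I$,

$$\dim\pi W_I-1\ge\rho(I).$$

Indeed, if $w\notin W_I$, then $\dim\pi W_I=\dim W_I$. If $w\in W_I$, then $I$ is not rigid, so $\rho(I)\le\dim W_I-2=\dim\pi W_I-1$. Since $\sum_j\rho(I_j)\ge\rho(E)$ for every partition of $E$, it follows that $\bar\rho(E)\ge\rho(E)$.

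Let $z\in w^\perp$ be a unit vector that is generic for the projected pattern. It is orthogonal to no $W_e$, and $\pi(W_e\cap z^\perp)=\pi W_e\cap z^\perp$. Hence

$$\rho(E)\le\bar\rho(E)=\dim\pi L_E(z)\le\dim L_E(z)\le\rho(E).$$

Equality holds throughout, and therefore

$$\dim L_E(z)=\rho(E),\qquad w\notin L_E(z). \tag{11}$$

Next we bound $\operatorname{dist}(K_0u,N_{\mathcal W}(u))$ from below near $z$. Let $\Pi_e$ be the orthogonal projector onto $W_e$. For $u$ near $z$, the orthogonal projector onto $W_e\cap u^\perp$ is

$$Q_e(u)=\Pi_e-\frac{\Pi_euu^T\Pi_e}{\|\Pi_eu\|^2}.$$

The positive semidefinite matrix $\sum_eQ_e(u)$ is continuous in $u$ and has range $L_E(u)$. Its rank is at most $\rho(E)$, with equality at $z$. So the rank is constant near $z$, and the orthogonal projection $v(u)$ of $w$ onto its kernel is continuous there. By (11), $v(z)\ne0$.

Since $Q_e(u)v(u)=0$, we have $\Pi_ev(u)=\lambda_e(u)\Pi_eu$ with continuous scalars $\lambda_e(u)$. Choose $s$ such that $s+\lambda_e(z)>0$ for all $e$, and put $p(u)=v(u)+su$. For $u$ near $z$ and $g=\sum w_e\in N_{\mathcal W}(u)$,

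$$\langle g,p(u)\rangle=\sum_e(s+\lambda_e(u))\langle w_e,u\rangle\le0.$$

On the other hand, $K_0z=w$, so $\langle K_0z,p(z)\rangle=\|v(z)\|^2>0$. Consequently

$$\operatorname{dist}(K_0u,N_{\mathcal W}(u))\ge\frac{\langle K_0u,p(u)\rangle}{\|p(u)\|}$$

is bounded away from zero near $z$. By symmetry, the distance is also bounded away from zero near $-z$. On the rest of the unit sphere, (4) gives the lower bound $1-\langle u,z\rangle^2$, which is bounded away from zero there. Thus $K_0\in P(\mathcal W)$. The same argument with $-w$ and the same $z$ gives $K_0^T\in P(\mathcal W)$.

Finally, let $0<\varepsilon<\min\{1,c_{\mathcal W}(K_0)\}$. Then $K\in P(\mathcal W)$ by (4). From $Kz=w-\varepsilon z$ and $Kw=w-z$ we get $K^{-1}w=(z-\varepsilon w)/(1-\varepsilon)$. Hence $w^TK^{-1}w=-\varepsilon/(1-\varepsilon)<0$. ∎

We can now prove the main result.

**Theorem 3.1.** *For patterns $\mathcal W$ and $\mathcal W'$ in $\mathbb R^n$, the following are equivalent:*

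(a) *Every member of $\mathcal W'$ lies in a rigid component of $\mathcal W$.*

(b) *$c_{\mathcal W'}(K)\ge c_{\mathcal W}(K)$ for every $K$.*

(c) *$P(\mathcal W)\subseteq P(\mathcal W')$.*

(d) *$P(\mathcal W)\subseteq P_0(\mathcal W')$.*

*If $W_E=\mathbb R^n$, they are also equivalent to*

(e) *$P_0(\mathcal W)\subseteq P_0(\mathcal W')$.*

**Proof:** Assume (a), and let $u$ be generic for $\mathcal W$. Let $I$ be rigid and let $w\in W_I$ satisfy $\langle w,u\rangle\le0$. Fix $e\in I$ and choose $w_e\in W_e$ with $\langle w_e,u\rangle=\langle w,u\rangle$. Then

$$w-w_e\in W_I\cap u^\perp=L_I(u)\subseteq N_{\mathcal W}(u),$$

so $w\in N_{\mathcal W}(u)$. This shows that $N_{\mathcal W'}(u)\subseteq N_{\mathcal W}(u)$ for generic $u$.

Now let $u$ be arbitrary and $g\in N_{\mathcal W'}(u)$. Lemma 3.1, applied to $\mathcal W'$, gives vectors $u^j\to u$ that are generic for $\mathcal W$ and satisfy $g\in N_{\mathcal W'}(u^j)$. Hence $\|Ku^j-g\|\ge c_{\mathcal W}(K)\|u^j\|$. Passing to the limit proves (b).

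Clearly (b) implies (c), and (c) implies (d) by Proposition 3.1(b).

Suppose (a) fails. A real vector space is not a finite union of proper subspaces, so some member of $\mathcal W'$ contains a unit vector $w$ outside all rigid components of $\mathcal W$. Proposition 3.3 with $T=w^T$ shows that (d) fails.

Finally, let $W_E=\mathbb R^n$. If (d) holds and $K\in P_0(\mathcal W)$, then $K+\varepsilon B^TB\in P_0(\mathcal W')$ by Proposition 3.2. Since $K$ is nonsingular, letting $\varepsilon\to0$ gives (e). Conversely, (e) implies (d) by Proposition 3.1(b). ∎

**Corollary 3.1.** *We have $c_{\mathcal W}=c_{\widehat{\mathcal W}}$. Moreover, $P(\mathcal W)=P(\mathcal W')$ if and only if the two patterns have the same rigid components. Thus the classes $P(\mathcal W)$ correspond bijectively to the finite nonempty sets of nonzero subspaces satisfying (7).*

**Proof:** Theorem 3.1 gives $c_{\widehat{\mathcal W}}\ge c_{\mathcal W}$, and $N_{\mathcal W}\subseteq N_{\widehat{\mathcal W}}$ gives the reverse inequality. So the components determine the class. Conversely, if $P(\mathcal W)=P(\mathcal W')=P(\widehat{\mathcal W'})$, then each component of $\mathcal W'$ lies in a component of $\mathcal W$. By symmetry and maximality, the components coincide. The last assertion follows from Lemma 2.1(c). ∎

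**Corollary 3.2.** *The following are equivalent:*

(a) *$\rho(E)=n-1$.*

(b) *$P(\mathcal W)$ is the set of positive definite matrices.*

(c) *Every matrix in $P(\mathcal W)$ is positive semidefinite.*

(d) *$P(\mathcal W)$ is convex.*

*In this case $c_{\mathcal W}(K)$ is given by (5). Furthermore, every nonsingular $K$ that is not positive semidefinite then has a strictly feasible problem (1), with $T$ following $\mathcal W$, that has no solution.*

**Proof:** Condition (a) says that $\mathbb R^n$ is the only rigid component. By Corollary 3.1, $c_{\mathcal W}$ is then given by (5), which yields (b), (c) and (d).

If (a) fails, Proposition 3.3 applies to some $w$. Its matrix $K$ has $z^TKz=-\varepsilon$, and the midpoint of $K_0$ and $K_0^T$ is singular. So (b), (c) and (d) all fail.

For the last assertion, let $u^TKu<0$. Then $w=Ku$ satisfies $w^TK^{-1}w<0$. By Theorem 3.1(e), $K\notin P_0(\mathcal W)$, and Proposition 3.1(c) applies. ∎

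The coordinate axes are their own rigid components. Applying Theorem 3.1(d) to the lines spanned by the nonzero rows of $T$ settles the inference in [1].

**Corollary 3.3.** *The matrix $TK^{-1}T^T$ is a $P_0$-matrix for every P-matrix $K$ if and only if each row of $T$ has at most one nonzero entry.*

## 4. Solution Methods

This section treats two methods for $K\in P(\mathcal W)$. The first is the semismooth Newton method [1, Algorithm 4.1], run with zero stopping tolerance.

That method decreases $\Psi$. By [1, Theorems 4.3 and 4.4], its accumulation points are stationary, and a stationary point at which $F'$ is a $P_0$-matrix is a solution. If $F$ is affine and an accumulation point is an R-regular solution, the sequence converges Q-quadratically. A solution is R-regular whenever $M_{JJ}$ is a P-matrix, where $J=\{i\mid y_i=0\}$.

What remains to be proved is level boundedness. For monotone problems and $\tau_1=2$, it goes back to [15].

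**Theorem 4.1.** *Let $K\in P(\mathcal W)$, let $T$ follow $\widehat{\mathcal W}$, and let (1) be strictly feasible. Then $\Psi$ has bounded level sets. From any starting point, the method either stops at a solution or produces iterates $x^k$ whose displacements $K^{-1}(f-T^Tx^k)$ converge to the displacement of (1). If the rows active at this displacement are linearly independent, then $x^k$ converges Q-quadratically.*

**Proof:** By Corollary 3.1, we may replace $\mathcal W$ by $\widehat{\mathcal W}$. From (3),

$$\phi(a,b)\le\tfrac{4-\tau_1}{2}\min\{a,b\}\quad\text{if }\min\{a,b\}\le0,\qquad \phi(a,b)\ge\tau_2ab\quad\text{if }a,b\ge0.$$

Let $x$ range over a level set, and put $y=F(x)$ and $u=K^{-1}(f-T^Tx)$. The components of $x$ and $y$ are bounded below, and the products $(x_i)_+(y_i)_+$ are bounded. So $r=\min\{x,y\}$ is bounded and $\langle x,y\rangle$ is bounded above.

The pair $(u,x-r)$ solves (1) with load $f-T^Tr$ and gap $h-r$. By Hoffman's bound [16], there is $u'$ with $Tu'\le h-r$ and $\|u'\|\le C\|h-r\|$, where $C$ depends only on $T$. The pair $(u',0)$ solves (1) with this gap and the load $Ku'$. Hence (8) shows that $u$ is bounded.

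Choose $\bar u$ with $s=h-T\bar u>0$. Then

$$\langle x,s\rangle=\langle x,y\rangle+\langle f-Ku,\,u-\bar u\rangle$$

is bounded above. Since $x$ is bounded below, it is bounded.

The iterates are therefore bounded. Since $M$ is a $P_0$-matrix, all their accumulation points are solutions, and these share one displacement. If the active rows are independent, (10) shows that $M_{JJ}$ is a P-matrix. ∎

The second method is exact. It prescribes the displacement on one rigid component, solves the remaining problem recursively, and locates the prescribed part by the ellipsoid method. Ellipsoid cuts for monotone variational inequalities [17] and nested searches for fixed points [18] are known devices. The new point is that the recursion depth is bounded by the deficiency, whatever the number of components.

Let $U$ be a rigid component, and let the columns of $Z$ be a basis of $U^\perp$. Define

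$$\mathcal W/U=(Z^TW_e)_{e\in E\setminus I_U}.$$

In this section we allow the empty pattern. Its deficiency is $0$, its cone is $\{0\}$, and its problem (1) is a linear system.

**Lemma 4.1.** (a) *$\operatorname{def}(\mathcal W/U)\le\operatorname{def}\mathcal W-1$.*

(b) *If $K\in P(\mathcal W)$, then $Z^TKZ\in P(\mathcal W/U)$.*

**Proof:** (a) We may assume that $E'=E\setminus I_U$ is nonempty. Let $\emptyset\ne I\subseteq E'$. By Lemma 2.1, each part of a minimizing partition of $I\cup I_U$ spans a subspace of a single component. Each part therefore lies in $I$ or in $I_U$, which gives

$$\rho(I\cup I_U)=\rho(I)+\dim U-1. \tag{12}$$

Since $U$ is maximal, $I\cup I_U$ is not rigid, so $\rho(I\cup I_U)\le\dim(W_I+U)-2$. Hence

$$\rho(I)\le\dim(W_I+U)-\dim U-1=\dim Z^TW_I-1.$$

Let $\rho'$ be the function (6) of $\mathcal W/U$. Summing over a partition of $E'$ and using (12), we get

$$\rho'(E')\ge\rho(E')=\rho(E)-\dim U+1.$$

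The span of $\mathcal W/U$ has dimension $\dim W_E-\dim U$, and (a) follows.

(b) There is nothing to prove if $U=\mathbb R^n$. Otherwise, let $\sigma>0$ be the least singular value of $Z$. An element of $N_{\mathcal W/U}(v)$ has the form $Z^Tg$ with $g\in N_{\mathcal W}(u)$ and $u=Zv$. Since $u\perp U$, we have $g+U\subseteq N_{\widehat{\mathcal W}}(u)$. Corollary 3.1 now gives

$$\|Z^TKZv-Z^Tg\|\ge\sigma\operatorname{dist}(Ku-g,U)\ge\sigma\,c_{\mathcal W}(K)\|u\|\ge\sigma^2c_{\mathcal W}(K)\|v\|.\qquad ∎$$

Consider a feasible problem (1) with $K\in P(\mathcal W)$ and $T$ following $\mathcal W$. Let $u^*$ be its displacement. Let the rows of $B$ be a basis of $U$, and put $\xi^*=Bu^*$. Split $T$ into the rows $T_1$ lying in $U$ and the other rows $T_2$, and split $h$ and $x$ in the same way.

**Algorithm 4.1.** *(Separation of a trial point from $\xi^*$)*

**Step 0:** Let $\xi$ be given.

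**Step 1:** *(Feasibility)* Seek $\bar u$ with $T\bar u\le h$ and $B\bar u=\xi$. If there is none, find $z\ge0$ and $a$ with $T^Tz=B^Ta$ and $z^Th<a^T\xi$, and return $a$.

**Step 2:** *(Recursion)* Compute a solution $(v,x_2)$ of (1) with the data

$$Z^TKZ,\qquad T_2Z,\qquad Z^T(f-K\bar u),\qquad h_2-T_2\bar u.$$

Set $u=\bar u+Zv$.

**Step 3:** *(Termination Check)* Seek $x\ge0$, supported on the rows active at $u$, with $Ku+T^Tx=f$. If one exists, return the solution $(u,x)$.

**Step 4:** *(Cut)* Return the vector $a$ defined by $B^Ta=Ku+T_2^Tx_2-f$.

**Proposition 4.1.** *Algorithm 4.1 is well defined. If $\xi=\xi^*$, it returns a solution of (1). Otherwise it returns $a$ with $a^T\xi>a^T\xi^*$.*

**Proof:** In Step 1, the certificate exists by Farkas' lemma, and $a^T\xi^*=z^TTu^*\le z^Th<a^T\xi$.

The problem in Step 2 is feasible at $v=0$. It has a solution by Lemma 4.1(b) and Proposition 3.1(b). Its equilibrium equation says that $Ku+T_2^Tx_2-f\in U$, so $a$ in Step 4 exists.

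Step 3 succeeds exactly when $u=u^*$, and then $\xi=Bu=\xi^*$. Suppose that $\Delta=u-u^*\ne0$. Since $T_1Z=0$, the pair $(u,(0,x_2))$ solves (1) for the load $f+B^Ta$. By (9),

$$K\Delta-B^Ta\in N_{\mathcal W}(\Delta).$$

If $\langle B^Ta,\Delta\rangle\le0$, then $K\Delta\in N_{\widehat{\mathcal W}}(\Delta)$, because $B^Ta\in U$. This contradicts $c_{\widehat{\mathcal W}}(K)=c_{\mathcal W}(K)>0$. Hence $a^T(\xi-\xi^*)>0$.

Both cuts are strict, so neither can occur when $\xi=\xi^*$. ∎

We use two published algorithmic results.

- The number $\rho(E)$ can be computed in polynomial time from rational bases of the $W_e$. See [10, Theorem 1.6], where an earlier algorithm of Frank and Tardos is also credited.
- A point of a nonempty rational polyhedron with a known bound on its facet complexity can be found in oracle-polynomial time from a strong separation oracle [19, Theorem 6.4.1]. The polyhedron need not be full-dimensional.

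**Theorem 4.2.** *Fix $k$. There is a deterministic polynomial-time algorithm that, given rational data $K,T,f,h$ and rational bases of a pattern $\mathcal W$, finds an exact solution of (1), provided that $\operatorname{def}\mathcal W\le k$, $K\in P(\mathcal W)$, $T$ follows $\mathcal W$, and (1) is feasible.*

**Proof:** We use induction on $k$. For the empty pattern, solve a nonsingular linear system.

Otherwise we first compute a rigid component. Two members $W_e,W_{e'}$ lie in the same component if and only if adjoining $X=W_e+W_{e'}$ to the pattern leaves $\rho(E)$ unchanged. Indeed, if they lie in one component, then $X\cap u^\perp\subseteq L_E(u)$ for generic $u$, and Theorem 2.1 applies.

Conversely, suppose the value is unchanged. Deleting $X$ from a minimizing partition of the enlarged pattern then cannot lower the sum. If $X$ was alone in its part, then $\dim X=1$ and $W_e=W_{e'}$. If not, the rest $I$ of its part satisfies $X\subseteq W_I$, and $I$ is rigid by Lemma 2.1(a). Thus a component $U$, and rational matrices $B$ and $Z$, can be found in polynomial time.

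The solutions of (1) with a prescribed complementary index set form a rational polyhedron. One of these polyhedra is nonempty, so it contains a point of polynomial encoding length. As the displacement is unique, this gives an a priori polynomial bound on the encoding length of $\xi^*$.

By Proposition 4.1, Algorithm 4.1 is a strong separation oracle for the polyhedron $\{\xi^*\}$. Each call uses linear programming and at most one contact problem, whose size is polynomial in the sizes of the input and of $\xi$. By Lemma 4.1, that problem satisfies the hypotheses with $k-1$. So the oracle runs in polynomial time by induction. The ellipsoid method finds $\xi^*$, and one more call returns a solution. ∎

The degree of the polynomial depends on $k$. The hypothesis $K\in P(\mathcal W)$ is assumed, not tested.

The bounds of [11, 12] do not imply Theorem 4.2, because bounded deficiency does not bound the handicap. Recall that the handicap of $M$ is the least $\kappa\ge0$ such that, for every $z$, the sum of the terms $z_i(Mz)_i$ is nonnegative once the positive terms are multiplied by $1+4\kappa$. Already for three coordinate axes, $M$ can be the P-matrix

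$$M=\begin{pmatrix}1&a&0\\0&1&a\\a&0&1\end{pmatrix},\qquad a>0.$$

Test $\operatorname{diag}(d)M$, with $d>0$, on $(-a/2,1,0)^T$ and its cyclic shifts. Multiplying the three inequalities gives $1+4\kappa\ge a^2/4$ for every such scaling.

## 5. Application to Node-to-Node Contact

We now specialize to nodes $1,\dots,\nu$ with displacements $u_i\in\mathbb R^d$, so that $n=d\nu$. A further node $0$, with $u_0=0$, represents the foundation.

Let $G$ be a connected graph on $\{0,\dots,\nu\}$ with edge set $E$. An edge $ij$ permits constraints

$$\langle a,\,u_i-u_j\rangle\le h$$

with an arbitrary normal $a\in\mathbb R^d$. Their rows form a $d$-dimensional subspace $W_{ij}$. Denote the resulting pattern by $\mathcal W(G,d)$. It spans $\mathbb R^n$.

A connected edge set $I$ with vertex set $V(I)$ has $\dim W_I=d(|V(I)|-1)$. Splitting a disconnected part into connected pieces lowers the sum in (6). Therefore

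$$\rho(E)=\min\sum_j\big(d\,|V(I_j)|-d-1\big), \tag{13}$$

where the minimum is over partitions into connected edge sets. By Corollary 3.2, positive definiteness is necessary for well-posedness exactly when (13) equals $d\nu-1$.

A graph on $p$ vertices is a *Laman graph* if it has $2p-3$ edges and every $q\ge2$ of its vertices span at most $2q-3$ edges. Laman's theorem [20] states that the planar rigidity matrix of a graph on $p$ vertices has generic rank $2p-3$ exactly when the graph has a spanning Laman subgraph.

**Theorem 5.1.** *Let $G$ be as above.*

(a) *$P(\mathcal W(G,2))$ is the set of positive definite matrices if and only if $G$ has a spanning Laman subgraph.*

(b) *Fix $l$. Suppose that $G$ acquires a spanning Laman subgraph after at most $l$ edges are added. Then feasible rational problems (1) with $K\in P(\mathcal W(G,2))$ and $T$ following $\mathcal W(G,2)$ are solvable in polynomial time.*

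(c) *Let $d\ge2$. Suppose that any two edges of $G$ are linked by a chain of cycles of length at most $d+1$, in which consecutive cycles share an edge. Then $P(\mathcal W(G,d))$ is the set of positive definite matrices.*

(d) *If $\nu\ge2$, then $P(\mathcal W(G,1))$ contains matrices that are not positive semidefinite, even when $G$ is complete.*

**Proof:** (a) We use the observation of Lovász and Yemini [9]. Let $R$ be the rotation by a right angle. If $u_i\ne u_j$, then $W_{ij}\cap u^\perp$ is spanned by the row with normal $R(u_i-u_j)$. So $L_E(u)$ is the row space of the rigidity matrix at the points $Ru_i$, with the columns of node $0$ deleted. Those columns are combinations of the others, and translations do not change the matrix. Hence $\rho(E)$ is its generic rank. Since $2(\nu+1)-3=n-1$, Laman's theorem and Corollary 3.2 give (a).

(b) Each added edge raises the rank by at most one. So $\operatorname{def}\mathcal W(G,2)\le l+1$, and Theorem 4.2 applies.

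(c) A cycle of length $q\le d+1$ has $\dim W_I-1=dq-d-1$. A partition of it into $t\le q$ paths has value $dq-t\ge dq-d-1$. So the cycle is rigid. By Lemma 2.1(b), $E$ is rigid, and Corollary 3.2 applies.

(d) All members of the pattern are lines, so $\rho(E)=0<n-1$. ∎

**Example 5.1.** Let $G$ be the complete bipartite graph with parts of sizes $2$ and $s\ge2$. For $d=3$, its four-cycles force positive definiteness by Theorem 5.1(c).

For $d=2$, every connected set $I$ of at least two edges has $|I|\le2|V(I)|-4$. Summing over connected pieces gives (7), so each of the $2s$ edges is a rigid component. Thus $\rho(E)=2s$ and $n=2s+2$, and the deficiency is $2$ for every $s$. In the plane, this pattern therefore admits well-posed stiffness matrices that are not positive semidefinite, and Theorem 4.2 applies with recursion depth two. Adding the single edge between the two vertices of the first part makes positive definiteness necessary.

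## 6. Conclusions

We have determined how the condition required of a nonsymmetric stiffness matrix depends on the pattern of possible contacts. For patterns given by subspaces, the rigid components are a complete invariant of the class of uniformly well-posed matrices, and they decide every inclusion between two such classes. The P-property, the Cartesian P-property and positive definiteness are instances of this classification. On each class, the semismooth Newton method of [1] converges in the displacement for strictly feasible problems, and feasible rational problems of bounded deficiency can be solved exactly in polynomial time. The necessity statements use the freedom to choose each normal anywhere in its subspace. They do not cover normals confined to small cones.

## REFERENCES

[1] Y. M. Li and X. T. Wang, Properties of a class of NCP-functions and a related semismooth Newton method for complementarity problems, *International Journal of Innovative Computing, Information and Control*, vol.8, no.2, pp.1237-1249, 2012.

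[2] H. Samelson, R. M. Thrall and O. Wesler, A partition theorem for Euclidean $n$-space, *Proc. Amer. Math. Soc.*, vol.9, pp.805-807, 1958.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] X. Chen and H. Qi, Cartesian P-property and its applications to the semidefinite linear complementarity problem, *Math. Program.*, vol.106, pp.177-201, 2006.

[5] S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, vol.17, pp.691-714, 1992.

[6] J. Xu et al., Existence and uniqueness of solution for linear complementarity problem in contact mechanics, arXiv:2508.05777, 2025.

[7] M. R. Kuhn, Quasi-static loading of granular media as a linear complementarity problem, arXiv:2610.00152, 2026.

[8] L. Lovász, Flats in matroids and geometric graphs, in *Combinatorial Surveys*, Academic Press, London, pp.45-86, 1977.

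[9] L. Lovász and Y. Yemini, On generic rigidity in the plane, *SIAM J. Algebraic Discrete Methods*, vol.3, pp.91-98, 1982.

[10] O. E. Raz and A. Wigderson, Subspace arrangements, graph rigidity and derandomization through submodular optimization, in *Building Bridges II*, Springer, 2019; arXiv:1901.09423.

[11] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[12] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[13] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[14] W. Whiteley, Some matroids from discrete applied geometry, *Contemp. Math.*, vol.197, pp.171-311, 1996.

[15] B. Chen, X. Chen and C. Kanzow, A penalized Fischer-Burmeister NCP-function, *Math. Program.*, vol.88, pp.211-216, 2000.

[16] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, vol.49, pp.263-265, 1952.

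[17] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.*, vol.10, pp.515-522, 1985.

[18] J. Fearnley, S. Gordon, R. Mehta and R. Savani, Unique end of potential line, *J. Comput. System Sci.*, vol.114, pp.1-35, 2020.

[19] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[20] G. Laman, On graphs and rigidity of plane skeletal structures, *J. Engrg. Math.*, vol.4, pp.331-340, 1970.
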